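\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=25mm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{{\bm x}}
\newcommand{\bw}{{\bm w}}
\newcommand{\bth}{{\bm\theta}}
\newcommand{\ucb}{\mathrm{ucb}}
\newcommand{\lcb}{\mathrm{lcb}}
\newcommand{\sn}{\sigma_{\mathrm{noise}}}

\begin{document}
\begin{center}
{\Large Expected Regret of Randomized GP-UCB for Robustness Measures:\\[1mm] A First-Moment Proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Randomized robustness measure GP-UCB (RRGP-UCB) maximizes a robustness measure of a black-box function, drawing its trade-off parameter $\beta$ from a shifted chi-squared distribution.
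Inatsu bounded its expected cumulative regret by establishing a confidence bound at every level, inverting the distribution function of the regret, and randomizing the level.
In this study, we prove the same theorem, with the same constants, without these steps.
We bound the regret pointwise by a constant plus one nonnegative term for each input, and take expectations term by term.
The proof closes because, on the support of $\beta$, the densities of the squared standardized posterior errors add up to at most the density of $\beta$.
\end{abstract}

\section{Introduction}
This study concerns Bayesian optimization (BO) of a function $f(\bx,\bw)$ whose first argument is chosen by a designer and whose second is set by the environment.
A robustness measure, such as the mean, the minimum or a quantile over $\bw$, summarizes $f(\bx,\cdot)$ in one number $F(\bx)$, and the task is to find
$$
\argmax_{\bx\in\X}F(\bx).
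$$
\citet{inatsu2025} introduced RRGP-UCB for this task under a Gaussian process (GP) prior on $f$.
The main result of that paper, Theorem 4.1, bounds the expected cumulative regret on a finite domain for a large class of robustness measures.
For the usual measures the bound is of order $\sqrt{t\gamma_t}$, where $\gamma_t$ is the maximum information gain.

The difficulty is that the trade-off parameter $\beta_t$ does not grow with $t$.
The probability that $f$ leaves its credible band therefore does not tend to zero, and this event cannot be discarded as an error term.
Our observation is that it can be paid for directly.
If the largest squared standardized error of the posterior equals $b$, the regret is at most twice the width at the point that the algorithm \emph{would have} selected with $\beta_t=b$.
Moreover, the algorithm draws each large value $b$ at least as often as an error of that size occurs.

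\subsection{Related Work}
The analysis of the GP upper confidence bound (GP-UCB) algorithm through $\gamma_t$ is due to \citet{srinivas2010}.
\citet{takeno2023} introduced the shifted exponential trade-off parameter and analyzed it by a quantile argument; see also Lemmas 4.1 and 4.2 of \citet{takeno2025}.
\citet{inatsu2025} applies that argument to the conditional distribution of the regret.
We know of no other proof of the theorem for RRGP-UCB.

Two further studies are close to our argument.
For BO without input uncertainty, \citet[Lemma 4.1]{zheng2026} gives a pathwise proof of optimism for an algorithm that draws its coefficient from the law of the largest standardized error.
Remark 4.2 there shows, by a union bound, that the coefficient of \citet{takeno2023} stochastically dominates this law.
Such domination compares expectations of nondecreasing functions.
It does not apply directly to the width at the point selected by RRGP-UCB, since that point moves with $\beta_t$ and no monotonicity is assumed.
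The other study is \citet{lai1976}, who bound the expected maximum of arbitrarily dependent variables through $\max_jZ_j\le c+\sum_j(Z_j-c)_+$.
Our pointwise inequality adapts their device to a function that need not be monotone.

\subsection{Contribution}
Table \ref{tab:comparison} lists the steps in which the two proofs differ.
\begin{itemize}
\item We replace the quantile argument by one pointwise inequality and linearity of expectation (Lemma \ref{lem:first}). No confidence level, tail bound or distribution function of the regret appears.
\item We sum over iterations with one use each of the inequalities of Jensen and H\"older, and without cases. This also allows a wider range of exponents in the theorem.
\end{itemize}
Two deterministic ingredients are retained from earlier work: the comparison of regret with width \citep{inatsu2025} and the bound on the sum of posterior variances \citep{srinivas2010}.
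Both are proved in full below.

\begin{table}[t]
\centering
\caption{Steps that differ between the original proof and the present one.}
\label{tab:comparison}
\small
\begin{tabular}{p{28mm}||p{62mm}|p{50mm}}\hline
Step & \citet{inatsu2025} & This study\\ \hline\hline
Gaussian estimate & Tail and union bounds at every level $\delta$ & Comparison of two densities\\ \hline
Passage to expected regret & Generalized inverse of the distribution function of the regret, then inverse transform sampling with $\delta=e^{-\xi_t/2}$ & Expectation of a pointwise inequality\\ \hline
Sum over iterations & Jensen twice; H\"older twice in each of the cases $\nu_{ij}\le1$ and $\nu_{ij}>1$ & Jensen once; H\"older once\\ \hline
\end{tabular}
\end{table}

\section{Preliminary}
\paragraph{Problem Setup}
The sets $\X$ and $\Omega$ are finite, and we write $N=|\X\times\Omega|$ and $\bth=(\bx,\bw)$.
At iteration $t$, the algorithm chooses $\bth_t=(\bx_t,\bw_t)$ and receives $y_t=f(\bth_t)+\varepsilon_t$.
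A measurable map $\rho:\mathbb{R}^{\Omega}\to\mathbb{R}$ defines the robustness measure $F(\bx)=\rho(f(\bx,\cdot))$, and $\bx^\ast$ is a maximizer of $F$.
Ties in every maximization are resolved by an arbitrary fixed rule, and $(a)_+=\max\{a,0\}$.

\paragraph{Regularity Assumption}
The function $f$ has law $\mathcal{GP}(0,k)$, where $k(\bth,\bth)\le1$ for all $\bth$.
The noise variables have law $\mathcal{N}(0,\sn^2)$ with $\sn>0$, and are independent of each other and of $f$.

\paragraph{Gaussian Process}
Let $D_t$ be the history $(\bth_j,y_j,\beta_j)_{j\le t}$, where $\beta_j$ is the parameter drawn in Section \ref{sec:method}.
Given $D_t$, the value $f(\bth)$ is normal with mean and variance
\begin{align*}
\mu_t(\bth)&={\bm k}_t(\bth)^\top({\bm K}_t+\sn^2{\bm I}_t)^{-1}{\bm y}_t,\\
\sigma_t^2(\bth)&=k(\bth,\bth)-{\bm k}_t(\bth)^\top({\bm K}_t+\sn^2{\bm I}_t)^{-1}{\bm k}_t(\bth)\in[0,1]
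\end{align*}
\citep{rasmussen2006}.
Here ${\bm k}_t(\bth)=(k(\bth,\bth_j))_{j\le t}$, ${\bm K}_t=(k(\bth_i,\bth_j))_{i,j\le t}$ and ${\bm y}_t=(y_j)_{j\le t}$.
For $t=0$ these are the prior mean and variance.

\section{The RRGP-UCB Method}\label{sec:method}
This section recalls the algorithm of \citet{inatsu2025}.

\subsection{Credible Interval for Robustness Measures}
Iteration $t$ begins by drawing
$$
\beta_t=b_0+\xi_t,\qquad b_0=2\log N.
$$
The $\xi_t$ have the chi-squared law $\chi^2_2$, and are independent of each other, of $f$ and of the noise.
The algorithm then computes real numbers $\lcb_{t-1}(\bx)$ and $\ucb_{t-1}(\bx)$ for each $\bx$.
These may be any measurable functions of $(D_{t-1},\beta_t)$ such that, for every $\varphi:\Omega\to\mathbb{R}$,
\begin{equation}\label{eq:band}
|\varphi-\mu_{t-1}(\bx,\cdot)|\le\beta_t^{1/2}\sigma_{t-1}(\bx,\cdot)\ \text{on }\Omega
\quad\Longrightarrow\quad
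\lcb_{t-1}(\bx)\le\rho(\varphi)\le\ucb_{t-1}(\bx).
\end{equation}

\subsection{Estimation of Optimal Solution}
The reported design is
$$
\hat\bx_t=\argmax_{\bx\in\X}\rho(\mu_{t-1}(\bx,\cdot)).
$$
It is determined by $D_{t-1}$ and does not involve $\beta_t$.

\subsection{Acquisition Function}
The query $(\bx_t,\bw_t)$ is given by
\begin{align*}
\tilde\bx_t&=\argmax_{\bx\in\X}\Bigl(\ucb_{t-1}(\bx)-\max_{\bx'\in\X}\lcb_{t-1}(\bx')\Bigr)_+,\\
\bx_t&=\argmax_{\bx\in\{\tilde\bx_t,\hat\bx_t\}}\bigl(\ucb_{t-1}(\bx)-\lcb_{t-1}(\bx)\bigr),\qquad
\bw_t=\argmax_{\bw\in\Omega}\sigma^2_{t-1}(\bx_t,\bw).
\end{align*}

\section{Theoretical Analysis}
This section states the regret bound and the lemma behind it; Appendix \ref{app:proofs} contains the proofs.
Write
$$
r_t=F(\bx^\ast)-F(\hat\bx_t),\qquad R_t=\sum_{\tau=1}^tr_\tau,\qquad
\gamma_t=\frac12\max\log\det({\bm I}_t+\sn^{-2}\tilde{\bm K}_t).
$$
The maximum runs over the kernel matrices $\tilde{\bm K}_t$ of all sequences of $t$ points in $\X\times\Omega$, with repetitions allowed.
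The following condition on the widths is Assumption 4.1 of \citet{inatsu2025}.

\begin{assumption}\label{asp:q}
There is a function
$$
q(a)=\sum_{i=1}^n\zeta_ih_i\Bigl(\sum_{j=1}^{s_i}\lambda_{ij}a^{\nu_{ij}}\Bigr),
$$
with $\zeta_i,\lambda_{ij}\ge0$, $\nu_{ij}>0$, and nondecreasing concave $h_i:[0,\infty)\to[0,\infty)$ vanishing at $0$, such that for every $t$, every history and every value of $\beta_t$,
$$
\ucb_{t-1}(\bx_t)-\lcb_{t-1}(\bx_t)\le q\Bigl(2\beta_t^{1/2}\max_{\bw\in\Omega}\sigma_{t-1}(\bx_t,\bw)\Bigr).
$$
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that the regularity assumption, \eqref{eq:band} and Assumption \ref{asp:q} are satisfied.
Choose any $\nu'_{ij}\in(0,2)$ with $\nu'_{ij}\le\nu_{ij}$.
For every $t\ge1$, RRGP-UCB satisfies
$$
\E[R_t]\le2t\sum_{i=1}^n\zeta_ih_i\left(\frac1t\sum_{j=1}^{s_i}2^{\nu_{ij}}\lambda_{ij}\,(tC_{2,\nu_{ij}})^{1-\nu'_{ij}/2}(C_1\gamma_t)^{\nu'_{ij}/2}\right),
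$$
where $C_1=2/\log(1+\sn^{-2})$ and $C_{2,\nu_{ij}}=\E\bigl[\beta_t^{\nu_{ij}/(2-\nu'_{ij})}\bigr]$.
\end{theorem}

The choice $\nu'_{ij}=\min\{\nu_{ij},1\}$ is exactly Theorem 4.1 of \citet{inatsu2025}.
For $q(a)=a$ it gives $\E[R_t]\le4\sqrt{C_1(2\log N+2)\,t\gamma_t}$.
When $\nu_{ij}>1$, a larger exponent may be used: for $q(a)=a^{3/2}$, the bound on $\E[R_t]/t$ has order $(\gamma_t/t)^{3/4}$ in place of $(\gamma_t/t)^{1/2}$.

The particular law of $\beta_t$ is used only in the next lemma.
In the application, $r$ is the regret, the $Z_j$ are the squared standardized posterior errors, and $g(b)$ is twice the width at the point selected when $\beta_t=b$.

\begin{lemma}\label{lem:first}
Let $N\ge2$, $b_0=2\log N$ and $\beta=b_0+\xi$ with $\xi\sim\chi^2_2$.
Let $Z_1,\ldots,Z_J$, where $0\le J\le N$, each have law $\chi^2_1$, with arbitrary dependence.
Let $g:[b_0,\infty)\to[0,\infty)$ be measurable, and let $r\ge0$ be a random variable such that, almost surely,
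$$
r\le g(b)\quad\text{for all } b\ge\max\{b_0,Z_1,\ldots,Z_J\}.
$$
Then $\E[r]\le\E[g(\beta)]$.
\end{lemma}

\subsection{Extension to Other Settings}
The rule for $\bw_t$ matters only when the variances are summed.
The proof therefore also gives the bound of \citet[Theorem 4.5]{inatsu2025} for an environment that cannot be controlled.

\begin{cor}\label{cor:unc}
Suppose instead that the $\bw_t$ are drawn independently of each other and of $f$, the noise and the $\xi_t$, from a distribution giving mass at least $p_{\min}>0$ to each point of $\Omega$.
Then Theorem \ref{thm:main} remains true with $C_1/p_{\min}$ in place of $C_1$.
\end{cor}

\section{Conclusion}
We derived the expected regret bound for RRGP-UCB, in full generality and with its original constants, from a first-moment inequality.
The proof also explains the law of the trade-off parameter.
The density of $\chi^2_2$ dominates that of one squared error on $[1,\infty)$, and the shift by $2\log N$ multiplies this density by $N$, which provides one copy for each input.
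We treated finite domains, as the original theorem does.
The extensions of \citet{inatsu2025} to continuous domains need an additional discretization, which we have not revisited.

\begin{thebibliography}{9}
\bibitem[Inatsu(2025)]{inatsu2025}
Inatsu, Y. (2025). Bayesian optimization of robustness measures under input uncertainty: A randomized Gaussian process upper confidence bound approach. \emph{Transactions on Machine Learning Research}. arXiv:2504.03172.

\bibitem[Lai and Robbins(1976)]{lai1976}
Lai, T. L. and Robbins, H. (1976). Maximally dependent random variables. \emph{Proceedings of the National Academy of Sciences}, 73(2):286--288.

\bibitem[Rasmussen and Williams(2006)]{rasmussen2006}
Rasmussen, C. E. and Williams, C. K. I. (2006). \emph{Gaussian Processes for Machine Learning}. MIT Press.

\bibitem[Srinivas et~al.(2010)]{srinivas2010}
Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. In \emph{Proceedings of the 27th International Conference on Machine Learning}.

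\bibitem[Takeno et~al.(2023)]{takeno2023}
Takeno, S., Inatsu, Y., and Karasuyama, M. (2023). Randomized Gaussian process upper confidence bound with tighter Bayesian regret bounds. In \emph{Proceedings of the 40th International Conference on Machine Learning}.

\bibitem[Takeno et~al.(2025)]{takeno2025}
Takeno, S., Inatsu, Y., and Karasuyama, M. (2025). Regret analysis for randomized Gaussian process upper confidence bound. \emph{Journal of Artificial Intelligence Research}, 84, Article 18. arXiv:2409.00979.

\bibitem[Zheng(2026)]{zheng2026}
Zheng, Y. (2026). Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:first}}
\begin{proof}
Let $m=\inf g$, and put $\psi=g-m\ge0$ on $[b_0,\infty)$ and $\psi=0$ elsewhere.
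Almost surely,
\begin{equation}\label{eq:pointwise}
r\le m+\sum_{j=1}^J\psi(Z_j).
\end{equation}
Indeed, if no $Z_j$ exceeds $b_0$, then $r\le g(b)$ for every $b\ge b_0$, so $r\le m$.
Otherwise $r\le g(Z_j)=m+\psi(Z_j)$ for the largest $Z_j$.

For $b\ge b_0>1$, the density of $\beta$ is at least $N$ times that of $\chi^2_1$:
$$
N\,\frac{e^{-b/2}}{\sqrt{2\pi b}}\le\frac N2e^{-b/2}=\frac12e^{-(b-b_0)/2}.
$$
Taking expectations in \eqref{eq:pointwise} thus gives $\E[r]\le m+\E[\psi(\beta)]=\E[g(\beta)]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
If $N=1$ the regret is zero, so let $N\ge2$.
Put $V_\tau=\max_{\bw}\sigma^2_{\tau-1}(\bx_\tau,\bw)\in[0,1]$.

\medskip\noindent\emph{One iteration.}
Fix $\tau$ and condition on $D_{\tau-1}$.
This fixes $\hat\bx=\hat\bx_\tau$ and leaves the law of $\beta_\tau$ unchanged.
At each of the at most $N$ inputs with $\sigma_{\tau-1}(\bth)>0$, the variable
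$$
Z_{\bth}=\bigl(f(\bth)-\mu_{\tau-1}(\bth)\bigr)^2/\sigma^2_{\tau-1}(\bth)
$$
has law $\chi^2_1$.
At the other inputs, $f=\mu_{\tau-1}$ almost surely.

For $b\ge b_0$, let $L_b,U_b,\tilde\bx(b),\bx(b)$ be the values of $\lcb_{\tau-1},\ucb_{\tau-1},\tilde\bx_\tau,\bx_\tau$ when $\beta_\tau=b$.
Put $W_b=U_b-L_b\ge0$ and $g(b)=2W_b(\bx(b))$.
Given $D_{\tau-1}$, the function $g$ is not random.

Suppose that $b$ is also at least every $Z_{\bth}$.
By \eqref{eq:band}, both $F(\bx)$ and $\rho(\mu_{\tau-1}(\bx,\cdot))$ lie in $[L_b(\bx),U_b(\bx)]$ for all $\bx$.
Hence $c=\max_{\bx}L_b(\bx)$ satisfies $L_b(\tilde\bx(b))\le c\le\rho(\mu_{\tau-1}(\hat\bx,\cdot))\le U_b(\hat\bx)$, and the selection rules give
\begin{align*}
r_\tau\le U_b(\bx^\ast)-L_b(\hat\bx)
&\le\bigl(U_b(\tilde\bx(b))-c\bigr)_++\bigl(c-L_b(\hat\bx)\bigr)\\
&\le W_b(\tilde\bx(b))+W_b(\hat\bx)\le g(b).
\end{align*}
Lemma \ref{lem:first} now yields $\E[r_\tau\mid D_{\tau-1}]\le\E[g(\beta_\tau)\mid D_{\tau-1}]$.
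By Assumption \ref{asp:q},
\begin{equation}\label{eq:one}
\E[r_\tau]\le2\,\E\bigl[q\bigl(2\sqrt{\beta_\tau V_\tau}\bigr)\bigr].
\end{equation}

\medskip\noindent\emph{Sum of variances.}
Let $v_\tau=\sigma^2_{\tau-1}(\bth_\tau)\in[0,1]$.
By concavity of the logarithm,
\begin{equation}\label{eq:info}
\sum_{\tau=1}^tv_\tau\le\frac{C_1}2\sum_{\tau=1}^t\log(1+\sn^{-2}v_\tau)
=\frac{C_1}2\log\det({\bm I}_t+\sn^{-2}{\bm K}_t)\le C_1\gamma_t.
\end{equation}
The equality holds because $1+\sn^{-2}v_\tau$ is the Schur complement of the leading block of order $\tau-1$ in ${\bm I}_\tau+\sn^{-2}{\bm K}_\tau$.

\medskip\noindent\emph{Averaging.}
Let $S$ be uniform on $\{1,\ldots,t\}$ and independent of everything else.
Then $\beta_S$ has the law of $\beta_t$, all of whose moments are finite.
The rule for $\bw_\tau$ gives $V_\tau=v_\tau$, so $\E[V_S]\le C_1\gamma_t/t$.
From \eqref{eq:one} and Jensen's inequality,
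\begin{equation}\label{eq:jensen}
\E[R_t]\le2t\,\E\bigl[q\bigl(2\sqrt{\beta_SV_S}\bigr)\bigr]
\le2t\sum_{i=1}^n\zeta_ih_i\Bigl(\sum_{j=1}^{s_i}2^{\nu_{ij}}\lambda_{ij}\,\E\bigl[(\beta_SV_S)^{\nu_{ij}/2}\bigr]\Bigr).
\end{equation}
Write $\nu=\nu_{ij}$ and $\nu'=\nu'_{ij}$.
Since $V_S^{\nu/2}\le V_S^{\nu'/2}$, H\"older's inequality with exponents $2/(2-\nu')$ and $2/\nu'$ gives
$$
\E\bigl[(\beta_SV_S)^{\nu/2}\bigr]\le C_{2,\nu}^{\,1-\nu'/2}\,(\E[V_S])^{\nu'/2}
\le\frac1t\,(tC_{2,\nu})^{1-\nu'/2}(C_1\gamma_t)^{\nu'/2}.
$$
Each $h_i$ is nondecreasing, so inserting this into \eqref{eq:jensen} proves the theorem.
\end{proof}

\subsection{Proof of Corollary \ref{cor:unc}}
\begin{proof}
Given $D_{\tau-1}$ and $\beta_\tau$, the point $\bw_\tau$ maximizes $\sigma^2_{\tau-1}(\bx_\tau,\cdot)$ with probability at least $p_{\min}$.
Hence $\E[v_\tau]\ge p_{\min}\E[V_\tau]$, and \eqref{eq:info} gives $\E[V_S]\le C_1\gamma_t/(p_{\min}t)$.
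No other step of the preceding proof uses the rule for $\bw_\tau$.
\end{proof}

\end{document}
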